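# Cross-entropy training compresses the features of a two-layer classifier to the edge of the data spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao et al. showed that a two-layer linear network with exact one-hot outputs on $d$ Gaussian points in $\mathbb R^d$, one per class, is a factor $\sqrt d$ less robust than the minimum-distance classifier. We determine how much of this gap remains when the network is trained with cross-entropy and weight decay $\lambda$. For polynomially small $\lambda$, at every local minimum and among almost all classes, the smallest perturbation that makes one class overtake another has size $(1.615\ldots+o(1))\,d^{1/5}\ln^{3/10}(\sqrt d/\lambda)$. The gap is therefore $d^{3/10}$ up to logarithms. As $\lambda\to0$ it shrinks to $d^{3/14}$ and no further. With $N$ classes, a polynomial gap is present for $N$ between $d^{1/3}$ and $d^3$ and absent outside this window. We identify the trained network explicitly: it soft-thresholds the data at the upper edge of the spectrum, keeping about $d^{2/5}$ features when $N=d$.

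## 1 Introduction

An accurate neural network (NN) classifier can often be fooled by a very small change of its input [1]. Gao et al. [2] proposed to measure this fragility against the optimal classifier, and to explain it by *feature compression*: the network looks at few directions of the input, and an attacker needs to move only along those.

Their basic example has $d$ standard Gaussian points in $\mathbb R^d$, each forming its own class. The minimum-distance classifier tolerates perturbations of size about $\sqrt{d/2}$. A two-layer linear network whose outputs on the data are exactly one-hot tolerates only size $O(1)$ [2, Theorem 1].

The one-hot condition is an assumption, and it forces the network to invert a square Gaussian matrix. With $d/2$ classes the pseudoinverse satisfies the condition and loses only a constant factor. With more than $d$ classes no linear network satisfies it. Cross-entropy, the loss used in the experiments of [2], does not ask for it. The example thus leaves open whether a trained network has any gap.

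In this paper we answer that question, for the same data and architecture, at every local minimum of cross-entropy with weight decay $\lambda$. The table gives the factor by which the network is less robust than the optimal classifier, up to logarithms.

| Number of classes $N$ | Weight decay | Gap | Theorem |
|---|---|---|---|
| $d$ | polynomially small | $d^{3/10}$ | 1 |
| between $d^{1/3}$ and $d$ | polynomially small | $(N^3/d)^{3/20}$ | 8 |
| between $d$ and $d^3$ | polynomially small | $(d^3/N)^{3/20}$ | 8 |
| below $d^{1/3}$ or above $d^3$ | polynomially small | none | 8 |
| $d$ | tending to zero | $d^{3/14}$ | 9 |

Each entry is a matching upper and lower bound for attacks among all but $o(N)$ classes. The first four come with exact constants. Fragility by compression therefore survives training, even for well-conditioned data, but its exponent is strictly smaller than $1/2$.

**Related works.** Besides [2], the closest results concern neural collapse. For *orthogonal* inputs of equal norm our problem is the unconstrained features model, whose minimizer has rank $N-1$ and is exactly the minimum-distance classifier [3]. Low-rank minimizers have been found in deeper versions of that model [4, 5, 6], which in the linear case need at least three weight matrices. We show that two matrices suffice once the inputs are Gaussian, although Gaussian inputs are nearly orthogonal.

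Nar et al. [7] linked cross-entropy and low-rank features to small margins. Here the number of features and the margin are both derived. Fragility of trained two-layer ReLU networks on binary tasks is proved in [8, 9]. In [10, 11] fragility comes from initial weights that training does not change, which weight decay removes.

Several of our tools are classical: the nuclear-norm form of weight decay [12], the absence of spurious local minima in wide factorizations [13, 3], soft-thresholding for a quadratic loss [14], and positivity of entrywise powers of Gram matrices, as used for spherical codes [15].

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$, $\|\cdot\|_*$ for the Frobenius and nuclear norms. Recall that $\|AB\|_*\le\|A\|_F\|B\|_F$. The symbols $\operatorname{av}_i$, $\operatorname{av}_j$ and $\operatorname{av}_{i,j}$ denote averages over all $i$, over $j\ne i$, and over ordered pairs $i\neq j$.

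Fix $a\in(0,1/10)$ and assume $d^a\le N\le d^{1/a}$. Put $\ell=\ln d$, $m=\min(N,d)$ and $n=\max(N,d)$. Positive constants $c,C$ may depend on $a$ and change between lines. Limits are taken as $d\to\infty$, uniformly over classes and trained networks. We use $\phi(t)=e^t-1-t$, which satisfies
$$t_+^3\le6\phi(t),\qquad \min(t^2,|t|)\le3\phi(t).\tag{1}$$

## 2 Training leaves a gap of $d^{3/10}$

Let $X=[x_1,\dots,x_N]\in\mathbb R^{d\times N}$ have independent $\mathcal N(0,1)$ entries, and give $x_i$ the label $i$. The network is $f(x)=Wx$, where $W=H_2H_1$ and the hidden layer has more than $m$ neurons. A *trained network* is any local minimizer of
$$\operatorname{av}_i\ln\sum_{j=1}^Ne^{f_j(x_i)-f_i(x_i)}+\frac\lambda2\left(\|H_1\|_F^2+\|H_2\|_F^2\right).\tag{2}$$
Throughout we assume $0<\lambda\le(\sqrt N+\sqrt d)/(4N)$, and we put
$$b=\ln\frac{\sqrt N+\sqrt d}{\lambda}.$$

As in [2, Theorem 5], an attack from class $i$ to class $j$ must make $f_j$ overtake $f_i$. Let $w_i$ be the rows of $W$. If $x_i$ is classified correctly, the infimal size of such an attack is
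$$r_{ij}=\frac{(w_i-w_j)^Tx_i}{\|w_i-w_j\|}.$$
A statement holds *among almost all classes* if it holds for all distinct $i,j$ in some set of $(1-o(1))N$ correctly classified points.

**Theorem 1.** *Let $N=d$ and $\lambda\ge d^{-1/a}$. With high probability:*

- *For the minimum-distance classifier, every pair of classes needs an attack of size $(1+o(1))\sqrt{d/2}$.*
- *For every trained network, among almost all classes,*
$$r_{ij}=(c_*+o(1))\,b^{3/10}d^{1/5},\qquad c_*=\sqrt{\tfrac75}\;5^{3/10}\left(\tfrac4{3\pi}\right)^{1/5}=1.615\ldots$$

**Remark 1.** The upper bound also applies to untargeted attacks. The lower bound applies to untargeted attacks after the $o(N)$ exceptional output neurons are deleted.

**Remark 2.** The hidden layer causes the gap, although it adds no expressive power. Suppose that $W$ is trained directly with penalty $\frac\lambda2\|W\|_F^2$, and put $t=2\ln(d/\lambda)$. Comparison with $tX^T/d$ gives $\|W\|_F^2\le2t^2$ and average loss at most $\lambda t^2$. By Markov's inequality, 99% of the classes have $\|w_i\|\le Ct/\sqrt d$ and loss at most $\sqrt\lambda$, hence margin at least $ct$. Among them $r_{ij}\ge c\sqrt d$.

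We develop the proof for general $N$, beginning with a convex reformulation.

**Lemma 2.** *Let $\mathcal L(W)$ be the first term of (2). For every trained network, $W$ minimizes $\mathcal L(W)+\lambda\|W\|_*$. Its rows sum to zero and lie in the span of the data.*

**Proof.** Let $G=\nabla\mathcal L(W)$. Stationarity gives $\lambda H_2=-GH_1^T$ and $\lambda H_1=-H_2^TG$. The rows of $G$ sum to zero and lie in the span of the data, so the same is true of $W$.

Moreover, $H_2^TH_2=H_1H_1^T$ has rank at most $m$, so its kernel contains a unit vector $z$. For unit vectors $u,v$, adding $tuz^T$ to $H_2$ and $tzv^T$ to $H_1$ changes (2) by $t^2(u^TGv+\lambda)+O(t^4)$. Hence $\|G\|\le\lambda$. Finally, $\langle G,W\rangle=-\lambda\|H_1\|_F\|H_2\|_F\le-\lambda\|W\|_*$. Thus $-G/\lambda$ is a subgradient of the nuclear norm at $W$. ∎

Write the singular value decomposition as $X=\sum_{k\le m}\tau_kp_kq_k^T$, with $\tau_1\ge\tau_2\ge\cdots$. Put
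$$\delta_k=1-\frac{\tau_k}{\tau_1},\qquad\varepsilon=\frac{\lambda N}{\tau_1},\qquad\beta=\ln\frac{(N-1)(1-\varepsilon)}\varepsilon .$$
With high probability $\tau_1=(1+o(1))(\sqrt N+\sqrt d)$, as recalled in Lemma 7. So $\varepsilon\le1/3$ and $\beta=b+O(1)$.

In Lemmas 3 and 4, and whenever we analyze a trained network, we divide $X$ by $\tau_1$ and multiply $W$ by $\tau_1$. Then $\|X\|=1$, the logits $Z=WX$ are unchanged, and radii are divided by $\tau_1$. Define
$$M=\frac{\|W\|_*}N,\qquad\nu_i=\ln\operatorname{av}_je^{Z_{ji}},\qquad\mu_i=Z_{ii}-\nu_i .$$
The loss at $x_i$ is $\psi(\mu_i)$, where $\psi(\mu)=\ln(1+(N-1)e^{-\mu})$. Also,
$$Z_{ii}-Z_{ji}\ge\mu_i-\ln(N-1)\qquad(j\ne i).\tag{3}$$
In particular, $x_i$ is classified correctly if $\mu_i=\beta+o(1)$.

Up to an increasing affine map, the convex objective equals
$$\begin{aligned}\Phi(W)&=\varepsilon^{-1}\operatorname{av}_i[\psi(\mu_i)-\psi(\beta)]+M-\beta\\&=\operatorname{av}_iD(\mu_i-\beta)+\Big(M-\frac{\operatorname{tr}Z}N\Big)+\operatorname{av}_i\nu_i,\end{aligned}\tag{4}$$
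where $D(t)=t+\varepsilon^{-1}\ln(1-\varepsilon+\varepsilon e^{-t})$. This function is convex, $D(0)=D'(0)=0$, and $c\le D''\le C$ on $[-1,1]$. Hence $D(t)\ge c\min(t^2,|t|)$. Since $\psi\geq0$ and $\psi(\beta)\le2\varepsilon$, the first line of (4) gives $M\le\beta+2+\Phi(W)$.

For a trained network with singular value decomposition $W=U\Sigma V^T$, set
$$A=U\Sigma^{1/2},\quad B=X^TV\Sigma^{1/2},\quad F=\frac{A+B}2,\quad E=\frac{A-B}2,\quad\Gamma=FF^T .$$
Then $Z=AB^T$, $\frac12(Z+Z^T)=\Gamma-EE^T$, and $\|B\|_F^2\le\|A\|_F^2=NM$. Each column of $Z$ sums to zero, so
$$v_i:=\operatorname{av}_j\phi(Z_{ji}-\nu_i)=\nu_i+\frac{Z_{ii}}{N-1}.$$
With $E_i$ the $i$-th row of $E$, define the *defect* of class $i$ by
$$u_i=D(\mu_i-\beta)+v_i+\frac{|Z_{ii}|}{N-1}+\|E_i\|^2 .$$
Thus $|\nu_i|\le u_i$, $|\mu_i-\beta|\le C(\sqrt{u_i}+u_i)$, and $\Gamma_{ii}\le C(\beta+u_i)$.

Cross-entropy barely penalizes very negative logits. We control them through $\Gamma$. For any index set $I$ we have $\sum_{i,j\in I}\Gamma_{ij}^3=\|\sum_{i\in I}F_i^{\otimes3}\|^2\ge0$, and therefore
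$$\sum_{i,j\in I}|\Gamma_{ij}|^3\le2\sum_{i,j\in I}(\Gamma_{ij})_+^3 .\tag{5}$$

**Lemma 3.** *Suppose that a trained network has $\Phi(W)\le\omega$, where $\beta/N\le\omega\le\beta$. Then*
$$\operatorname{av}_iu_i\le C\omega,\qquad\|A\|_F^2-\|B\|_F^2\le CN\omega,$$
$$\|W\|_F+\|\Gamma\|_F\le C\ell\left(N\sqrt\omega+N\omega+\sqrt{\frac{N\beta^3}{1+\omega}}\right).$$

**Proof.** We have $\sum_i|Z_{ii}|\le NM\le3\beta N$. So (4) gives
$$\operatorname{av}_iD(\mu_i-\beta)+(M-\operatorname{tr}Z/N)+\operatorname{av}_iv_i\le C\omega,$$
and all three terms are nonnegative. The first two claims follow from the identity
$$\|A-B\|_F^2+(\|A\|_F^2-\|B\|_F^2)=2(NM-\operatorname{tr}Z).$$

Split the classes into $O(\ell)$ groups. One is $\{u_i\le\rho\}$ with $\rho=\omega$. The others are $\{\rho/2<u_i\le\rho\}$ with $\rho=2\omega,4\omega,\dots$. Each group $I$ has $|I|\rho\le CN\omega$.

Put $T_{ij}=\frac12(Z_{ji}-\nu_i+Z_{ij}-\nu_j)$. By convexity, $\sum_{i\ne j}\phi(T_{ij})\le CN^2\omega$. For distinct $i,j\in I$ we have $|\Gamma_{ij}-T_{ij}|\le2\rho$. Hence (1) and (5) give
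$$\sum_{i,j\in I}|\Gamma_{ij}|^3\le C(N^2\omega+|I|^2\rho^3+N\beta^3).$$
If $\rho\le1$, use $\Gamma_{ij}^2\le C(\phi(T_{ij})+\rho^2+|\Gamma_{ij}|^3)$ off the diagonal and $\Gamma_{ii}\le C\beta$ on it. If $\rho>1$, use $\Gamma_{ij}^2\le\rho^2+|\Gamma_{ij}|^3/\rho$. In both cases
$$\|\Gamma_{I\times I}\|_F^2\le C\Big(N^2\omega+N^2\omega^2+\frac{N\beta^3}{1+\omega}\Big).$$
Finally, $\|\Gamma\|_F=\|F^TF\|_F\le\sum_I\|\Gamma_{I\times I}\|_F$ and $\|W\|_F=\|A^TA\|_F\le2\|\Gamma\|_F+2\|E\|_F^2$. ∎

Next we build a comparison network from the top singular directions.

**Lemma 4.** *Condition on the singular values. Let $d^c\le K\le m$ with $\delta_K\le1/2$, and let $y_1,\dots,y_K\in[0,C/K]$ sum to one. Put*
$$Y=\sum_ky_kq_kq_k^T,\qquad\xi_i=NY_{ii}-1,\qquad\Lambda=\operatorname{diag}\Big(\frac1{1+\xi_i}\Big),$$
$$Z^0=\beta NY,\qquad W^1=\Lambda Z^0X^+,\qquad Z^1=W^1X=\Lambda Z^0 .$$
*Then $\mathbb E\xi_i^2\le2\sum_ky_k^2$. Put $\zeta=C\sqrt{\ell/K}$ and $\chi=C(N^{-1/2}+\sqrt\ell/K)$. On an event of probability $1-O(d^{-2})$, for every $\beta>0$:*

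1. *$|\xi_i|\le\zeta$ and $|NY_{ij}|\le\zeta$ for all $i\ne j$.*
2. *$|\operatorname{av}_jZ^0_{ji}|$ and $|\operatorname{av}_jZ^1_{ji}|$ are at most $\beta\chi$, and $\operatorname{av}_{i,j}Z^1_{ji}\le\beta\chi/\sqrt N$.*
3. *$Z^1_{ii}=\beta$, and $\|W^1\|_*/N\le\beta\big(1+\operatorname{av}_i\xi_i^2+\sum_ky_k\delta_k+C\delta_K^2\big)$.*

**Proof.** By rotational invariance, for a fixed unit vector $v$, the variable $v^TYv$ has the law of $\sum_ky_kz_k^2/\|z\|^2$ with $z\sim\mathcal N(0,I_N)$. Its mean is $1/N$ and its second moment is $(1+2\sum y_k^2)/(N(N+2))$. This gives the bound on $\mathbb E\xi_i^2$.

Bernstein's inequality gives $|Nv^TYv-1|\le\zeta$ except with probability $O(d^{-2}N^{-2})$. Apply it to the vectors $e_i$, $(e_i\pm e_j)/\sqrt2$ and $\mathbf1/\sqrt N$. We obtain item 1 and $\mathbf1^TZ^0\mathbf1\le2\beta N$.

Since $\|Z^0\|\le C\beta N/K$ and $\|\Lambda\mathbf1-\mathbf1\|\le2\zeta\sqrt N$, both $(Z^0)^{1/2}\mathbf1$ and $(Z^0)^{1/2}\Lambda\mathbf1$ have norm at most $C\sqrt\beta N(N^{-1/2}+\sqrt\ell/K)$. Item 2 follows from Cauchy–Schwarz against $(Z^0)^{1/2}e_i$ and $(Z^0)^{1/2}\mathbf1$.

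For item 3, write $W^1$ as the product of $\Lambda(Z^0)^{1/2}$ and $(Z^0)^{1/2}X^+$. Then
$$\frac{\|W^1\|_*}N\le\frac\beta2\Big(\operatorname{av}_i\frac1{1+\xi_i}+\sum_k\frac{y_k}{(1-\delta_k)^2}\Big).$$
Expand, using $\sum_i\xi_i=0$. ∎

**Lemma 5.** *If $R\in\mathbb R^{N\times N}$ has $\|R\|_*=o(\beta N)$, then $\max_{i,j\in S}|R_{ij}|=o(\beta)$ for some set $S$ of $(1-o(1))N$ indices.*

**Proof.** Let $\|R\|_*=\eta^2\beta N$. The singular value decomposition gives $R_{ij}=\langle\alpha_i,\alpha'_j\rangle$ with $\sum\|\alpha_i\|^2=\sum\|\alpha_i'\|^2=\|R\|_*$. Delete the at most $2\eta N$ indices for which one of the two squared norms exceeds $\eta\beta$. ∎

We can now identify the trained network. Define $\Delta$ by $\sum_{k\le m}(\Delta-\delta_k)_+=\beta$, and put
$$y_k=\frac{(\Delta-\delta_k)_+}\beta,\qquad K=\#\{k:y_k>0\},\qquad s=\sum_ky_k^2 .\tag{6}$$

**Theorem 6.** *Let $\lambda\ge d^{-1/a}$. Condition on singular values for which $d^c\le K\le Nd^{-c}$ and $y_1\le C/K$. With high probability, every trained network satisfies, in the original scale:*

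- *$\|W-W^0\|_F=o(\|W^0\|_F)$, where $W^0=\frac{\beta N}{\tau_1}\sum_ky_kq_kp_k^T$;*
- *among almost all classes, $r_{ij}=(1+o(1))\,\tau_1/\sqrt{2Ns}$.*

**Proof.** Normalize $\tau_1=1$ and apply Lemma 4 to the weights (6). Put $\sigma=\beta\sqrt s$, so that $\|Z^0\|_F=\|W^0\|_F=N\sigma$. We have $\beta\asymp\ell$ and $1/K\le s\le y_1\le C/K$. Consequently
$$\sigma+\beta\zeta\le d^{-c},\quad\beta\chi+\beta^2\zeta^2\le\sigma d^{-c},\quad\beta^3/N=o(\sigma^2),\quad\beta\Delta\le C\sigma^2 .\tag{7}$$

*Step 1: an upper bound on the objective.* By Markov's inequality, $\operatorname{av}_i\xi_i^2\le s\sqrt\ell$ with high probability. Also $\beta\sum y_k\delta_k=\beta\Delta-\sigma^2$. Thus, for $W^1$, the middle term in the second line of (4) is at most $\beta\Delta-\sigma^2+o(\sigma^2)$.

The off-diagonal entries of $Z^1$ are $o(1)$, so its quantities $\nu_i$ satisfy
$$\operatorname{av}_jZ^1_{ji}\le\nu_i\le\operatorname{av}_jZ^1_{ji}+(\tfrac12+o(1))\operatorname{av}_j(Z^0_{ji})^2 .$$
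By Lemma 4 and (7), $\nu_i=o(\sigma)$ and $\operatorname{av}_i\nu_i\le(\frac12+o(1))\sigma^2$. Moreover $D(\mu_i-\beta)=D(-\nu_i)=o(\sigma^2)$. Therefore
$$\Phi(W)\le\Phi(W^1)\le\beta\Delta-\tfrac12\sigma^2+o(\sigma^2).\tag{8}$$
From now on $\mu_i,\nu_i$ refer to the trained network. Lemma 3 with $\omega=C\sigma^2$ gives
$$\operatorname{av}_iu_i\le C\sigma^2,\qquad\|\Gamma\|_F\le C\ell N\sigma,\qquad M=\beta+O(1).\tag{9}$$
For the lower bound on $M$ we used $M\ge\operatorname{av}_i(\mu_i+\nu_i)$.

*Step 2: a matching lower bound.* For $j\ne i$ put
$$\pi_{ji}=1+Z^0_{ji}-\operatorname{av}_jZ^0_{ji},\qquad t_{ji}=Z_{ji}-\nu_i-\ln\pi_{ji}.$$
Then $\pi_{ji}=1+o(1)$ and $\operatorname{av}_j\pi_{ji}=\operatorname{av}_j\pi_{ji}e^{t_{ji}}=1$. This gives the exact identity
$$\nu_i=\operatorname{av}_j\big[\pi_{ji}Z_{ji}-\pi_{ji}\ln\pi_{ji}+\pi_{ji}\phi(t_{ji})\big].$$
A Taylor expansion shows that $\operatorname{av}_{i,j}\pi_{ji}\ln\pi_{ji}\le(\frac12+o(1))\sigma^2$.

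Each column of $Z$ sums to zero and $\sum|Z_{ii}|\le NM$. Hence $\sum_{j\ne i}\pi_{ji}Z_{ji}$, summed over $i$, equals $\langle Z^0,Z\rangle+O(\beta^2N)$. Since $|\langle Z^0,Z\rangle|\le\|Z^0\|NM\le CN^2\sigma^2$, we get
$$\operatorname{av}_{i,j}\pi_{ji}Z_{ji}=\frac\beta N\operatorname{tr}(ZY)+o(\sigma^2).$$
The singular values of $X(I-\beta Y)$ are $(1-\delta_k)(1-\beta y_k)\le1-\Delta+\Delta^2$. It follows that
$$M-\frac1N\operatorname{tr}\big(Z(I-\beta Y)\big)\ge M(\Delta-\Delta^2)=\beta\Delta-o(\sigma^2).$$
Substituting in (4),
$$\Phi(W)\ge\beta\Delta-\tfrac12\sigma^2+\tfrac12\operatorname{av}_{i,j}\phi(t_{ji})-o(\sigma^2).$$
Comparison with (8) yields
$$\operatorname{av}_{i,j}\phi(t_{ji})=o(\sigma^2).\tag{10}$$

*Step 3: convergence in Frobenius norm.* Call a quantity *negligible* if it is $o(N^2\sigma^2)$. By (9), $\|F\|^2\le C\ell N\sigma$, $\|F\|_F^2\le NM$ and $\|E\|_F^2\le CN\sigma^2$. Expanding $A=F+E$ and $B=F-E$ gives
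$$\|Z-\Gamma\|_F^2+\|AA^T-\Gamma\|_F^2\le C\ell N^2\sigma^3,\qquad\|Z-\Gamma\|_*=o(N).\tag{11}$$

Let $J=\{i:u_i\le\sqrt\sigma\}$. Its complement has at most $CN\sigma^{3/2}$ elements. The rows of $\Gamma$ outside $J$ have total squared norm at most
$$\|\Gamma\|\sum_{i\notin J}\Gamma_{ii}\le C\ell\beta N^2\sigma^{5/2},$$
which is negligible. The same bound holds for $Z^0$.

For distinct $i,j\in J$ write $\Gamma_{ji}=Z^0_{ji}+t_{ji}+R_{ji}$, where
$$R_{ji}=(\Gamma-Z)_{ji}+\nu_i+(\ln\pi_{ji}-Z^0_{ji}).$$
The sums below range over these pairs. By (7), (11) and $\nu_i^2\le\sqrt\sigma\,u_i$, we have $\sum R_{ji}^2\le N^2\sigma^2d^{-c}$. The rows of $F$ and $E$ in $J$ have squared norm $O(\beta)$, so $|R_{ji}|\le C\beta$. Thus $\sum|R_{ji}|^3$ is negligible.

The sum $\sum|Z^0_{ji}|^3\le\beta\zeta N^2\sigma^2$ is negligible too. So are $\sum(t_{ji})_+^3$, by (1) and (10), and the diagonal sum $\sum_{i\in J}\Gamma_{ii}^3\le CN\beta^3$. Inequality (5) now shows that $\sum|\Gamma_{ji}|^3$ is negligible, and hence so is $\sum|t_{ji}|^3$. Since $t^2\le3\phi(t)+|t|^3$, the sum $\sum t_{ji}^2$ is negligible. The diagonal contributes $O(N\beta^2)$, so
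$$\|\Gamma-Z^0\|_F=o(N\sigma).\tag{12}$$

By (11) and (12),
$$\|W\|_F=\|AA^T\|_F=(1+o(1))N\sigma,\qquad\langle W,Z^0X^T\rangle=\langle Z,Z^0\rangle=(1+o(1))N^2\sigma^2 .$$
Also $\|Z^0X^T-W^0\|_F\le\Delta N\sigma$. Expanding $\|W-W^0\|_F^2$ proves the first claim.

*Step 4: the radius.* Let $\Pi$ project onto the span of $q_1,\dots,q_K$. By (12),
$$\|\Pi\Gamma\Pi-Z^0\|_*\le\sqrt K\,o(N\sigma)=o(\beta N).$$
Since $\operatorname{tr}\Gamma\le NM$ and $\operatorname{tr}Z^0=\beta N$, this forces $\|(I-\Pi)F\|_F^2=o(\beta N)$. Hence $\|\Gamma-\Pi\Gamma\Pi\|_*=o(\beta N)$, and (11) gives $\|Z-Z^0\|_*=o(\beta N)$.

The points in $J$ are classified correctly by (3). Lemmas 4 and 5 show that $Z_{ii}-Z_{ji}=(1+o(1))\beta$ among almost all classes.

Item 1 of Lemma 4, applied to the weights $y_k^2/s$, gives $\|w_i^0-w_j^0\|^2=(2+o(1))N\sigma^2$ for all $i\ne j$. By the first claim, $\|w_i-w_i^0\|=o(\sqrt N\sigma)$ for all but $o(N)$ indices. Thus $r_{ij}=(1+o(1))\beta/(\sigma\sqrt{2N})$ among almost all classes. Rescaling proves the second claim. ∎

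It remains to compute $K$ and $s$. Put
$$g=1+\sqrt{\frac mn},\qquad\kappa=\frac12\sqrt{\frac mn}\Big(\frac{3\pi}{2gm}\Big)^{2/3},$$
$$K_*=\Big(\frac{5b}{2\kappa}\Big)^{3/5}=(5b)^{3/5}\Big(\frac{2g}{3\pi}\Big)^{2/5}m^{1/10}n^{3/10}.$$

**Lemma 7.** *Fix a small $c>0$. With high probability:*

1. *$\tau_1=(1+o(1))g\sqrt n$ and $\delta_m\le C\sqrt{m/n}$.*
2. *$\delta_k=(1+o(1))\kappa k^{2/3}$ uniformly for $d^c\le k\le md^{-c}$.*
3. *If $n\le m^3d^{-a}$ and $\lambda\ge d^{-1/a}$, then $K\sim K_*$, $y_1\sim\frac5{2K_*}$ and $s\sim\frac{10}{7K_*}$.*

**Proof.** Let $\gamma_\pm=\sqrt{n/m}+\sqrt{m/n}\pm2$. Define $\gamma_k$ by
$$\int_{\gamma_k}^{\gamma_+}\frac{\sqrt{n/m}}{2\pi x}\sqrt{(x-\gamma_-)(\gamma_+-x)}\,dx=\frac km .$$
The rigidity theorem [16, Theorem 2.10] states that, for each fixed $\eta>0$, with high probability
$$\big|\tau_k^2/\sqrt{mn}-\gamma_k\big|\le m^{\eta-2/3}k^{-1/3}\qquad\text{for all }k\le m/2 .$$
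Near $\gamma_+=g^2\sqrt{n/m}$ the integrand is $(1+o(1))\sqrt{\gamma_+-x}/(\pi g^2)$. So $\gamma_+-\gamma_k\sim(3\pi g^2k/2m)^{2/3}$ for $k=o(m)$. Taking $\eta$ small gives the estimate of $\tau_1$ and item 2. The bound on $\delta_m$ follows from $\sqrt n-2\sqrt m\le\tau_m\le\tau_1\le\sqrt n+2\sqrt m$, which holds with high probability [17].

In item 3, $K_*$ is at least $d^{3/10}$ and is polynomially smaller than $m$. For $k_0\asymp K_*$ and $p\in\{1,2\}$, item 2 gives
$$\sum_k(\kappa k_0^{2/3}-\delta_k)_+^p\sim k_0(\kappa k_0^{2/3})^p\int_0^1(1-x^{2/3})^p\,dx .$$
The integrals are $2/5$ and $8/35$. The case $p=1$ gives $K\sim K_*$ and $\Delta\sim5\beta/(2K_*)$. The case $p=2$ then gives $s$. ∎

**Proof of Theorem 1.** The minimum-distance classifier needs an attack of size $\|x_i-x_j\|/2$. The first claim follows from chi-squared concentration and a union bound, as in [2]. For $N=d$ we have $\tau_1\sim2\sqrt d$ and $K_*=(5b)^{3/5}(4d/3\pi)^{2/5}$. Theorem 6 and Lemma 7 give $r_{ij}\sim\sqrt{7K_*/5}$, which is the second claim. ∎

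## 3 Feature compression with fewer or more classes

Theorem 6 does not use the small singular values of $X$. The gap therefore persists far from the square case.

**Theorem 8.** *Let $\lambda\ge d^{-1/a}$. With high probability, for every trained network and among almost all classes:*

- *If $d^{1/3+a}\le N\le d^{3-a}$, then*
$$\frac{r_{ij}}{\sqrt{d/2}}=(1+o(1))\,g\sqrt{\frac{7K_*}{10m}}\asymp b^{3/10}\Big(\frac n{m^3}\Big)^{3/20}.$$
- *If $N\le d^{1/3-a}$ or $N\ge d^{3+a}$, then $r_{ij}=(1+o(1))\sqrt{d/2}$.*

**Remark.** For $N=\sqrt d$, the condition number of $X$ tends to one and the interpolating network $X^+$ is asymptotically optimal. The trained network nevertheless loses a factor $d^{3/40}$, up to logarithms.

**Proof.** Theorem 6 gives $r_{ij}/\sqrt{d/2}\sim g/\sqrt{ms}$, so the first claim follows from Lemma 7. If $N\ge d^{3+a}$, then $\delta_m=o(1/m)$. Hence $K=m$, $y_k\sim1/m$ and $g\to1$, and Theorem 6 applies again.

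Now let $N\le d^{1/3-a}$, so that $\delta_N\le d^{-a}/N$. Normalize $\tau_1=1$. The network $\beta(I-\mathbf1\mathbf1^T/N)X^+$ has every $\mu_i$ equal to $\beta$. By (4), a trained network therefore has $\Phi(W)\le-\beta/N+2\beta\delta_N$.

For the trained network, the definitions give $\nu_i=(1-1/N)v_i-\mu_i/N$. Substitute this in (4), and use $D(t)-t/N\ge D(t)/2-C/N^2$ together with $2\|E\|_F^2\le NM-\operatorname{tr}Z$. We obtain
$$\sum_i\big(D(\mu_i-\beta)+v_i+\|E_i\|^2\big)\le C(\beta N\delta_N+1/N)\le d^{-a/2}.$$
It follows that $\mu_i=\beta+o(1)$, $|\nu_i|\le v_i+2\beta/N$ and $Z_{ii}=\beta+o(1)$ for all $i$. The rows of $F$ and $E$ have squared norm $O(\beta)$, so $|Z_{ji}|\le C\beta$. By (1),
$$\sum_{i\ne j}(Z_{ji}-\nu_i)^2\le C\beta N\sum_iv_i=o(N).$$
Hence $\|Z-\beta I\|_F^2=o(N)$, and so $\|Z-\beta I\|_*=o(N)$.

By Lemma 5, $Z_{ii}-Z_{ji}\sim\beta$ among almost all classes. The rows of $W$ lie in the span of the data, on which $X^T$ preserves norms up to a factor $1+o(1)$. Thus $\|w_i-w_j\|\sim\|Z^T(e_i-e_j)\|\sim\sqrt2\beta$ among almost all classes. Rescaling by $\tau_1\sim\sqrt d$ finishes the proof. ∎

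## 4 Feature compression with exponentially small weight decay

The radius in Theorem 1 grows as $\lambda$ decreases. We now show that it stops growing, up to logarithms, at $\ln(1/\lambda)\approx d^{2/7}$.

**Theorem 9.** *Let $N=d$. With high probability, for all $0<\lambda\le d^{-5}$ and every trained network, among almost all classes,*
$$\ell^{-3}\le\frac{r_{ij}}{\min\{b^{3/10}d^{1/5},\,d^{2/7}\}}\le\ell^3 .$$

**Proof.** Normalize $\tau_1=1$, and note that $\beta\ge4\ell$. In this proof put
$$K=\big\lceil\min\{\beta^{3/5}d^{2/5},d^{4/7}\}\big\rceil,\qquad\eta=(K/d)^{2/3},\qquad\sigma=\beta/\sqrt K .$$
Then $\delta_K\asymp\eta\asymp\min(\beta/K,K^{-1/2})$, so $\beta\eta\asymp\min(\sigma^2,\sigma)$. Apply Lemma 4 with $y_k=1/K$. A union bound makes it valid for all these $K$ at once. We have $\chi+\zeta^2\le C\eta$.

For $1\le\alpha\le2$, the off-diagonal logits of $\alpha W^1$ are at most $4\beta\zeta$ in absolute value. This bound and Hoeffding's lemma give, for that network,
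$$\nu_i\le\min\{4\beta\zeta,\ 2\beta\chi+8\beta^2\zeta^2\}\le C\ell\beta\eta .$$
Choosing $\alpha=1+C\ell\eta$ makes every $\mu_i$ at least $\beta$. The first line of (4) then shows that every trained network has $\Phi(W)\le\omega:=C\ell\beta\eta$.

By Lemma 3, all but $o(N)$ classes have $\mu_i\ge3\beta/4$. For them, (3) gives
$$Z_{ii}-Z_{ji}\ge\beta/2\qquad\text{for all }j\ne i.\tag{13}$$

*Lower bound.* We have $\sqrt\omega+\omega\le C\ell\sigma$. Since $K^{3/2}\le N$ and $\sigma\le C(1+\omega)$, we also have $\beta^3/(1+\omega)\le CN\sigma^2$. Lemma 3 gives $\|W\|_F\le C\ell^2N\sigma$. So all but $N/\ell$ rows have norm at most $C\ell^{5/2}\sqrt N\sigma$. By (13), $r_{ij}\ge c\,\ell^{-5/2}\sqrt{K/N}$ among almost all classes.

*Upper bound.* Let $K'=\lceil K\ell^2\rceil$, and let $P$ project onto the span of $p_1,\dots,p_{K'}$. Then $I-XX^T\succeq\delta_{K'}(I-P)$ and $\delta_{K'}\ge c\,\ell^{4/3}\eta$. By Lemma 3,
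$$\|(I-P)V\Sigma^{1/2}\|_F^2\le\frac{\|A\|_F^2-\|B\|_F^2}{\delta_{K'}}=o(\beta N).$$
Hence $\|W(I-P)X\|_*=o(\beta N)$. By Lemma 5, the entries of this matrix are $o(\beta)$ after $o(N)$ indices are deleted.

Attack $x_i$ with $e=P(x_j-x_i)$, so that $x_i+e=x_j+(I-P)(x_i-x_j)$. Among almost all classes, (13) gives
$$f_j(x_i+e)-f_i(x_i+e)\ge\beta/2-o(\beta)>0 .$$
Since $\sum_i\|Px_i\|^2\le K'$, all but $N/\ell$ indices have $\|Px_i\|^2\le\ell K'/N$. Thus $r_{ij}\le C\ell^{3/2}\sqrt{K/N}$ among almost all classes.

Multiplying both bounds by $\tau_1\asymp\sqrt N$ proves the theorem. ∎

## 5 The compression ratio and the origin of the exponents

In [2], compression is measured by the cosine of the angle between the gradient $w_i-w_j$ and the direction $x_i-x_j$ used by the optimal classifier. For correctly classified points this cosine equals $(r_{ij}+r_{ji})/\|x_i-x_j\|$. Our theorems therefore compute the compression ratio of a trained network. For $N=d$ and polynomially small weight decay it is $(\sqrt2c_*+o(1))(b/d)^{3/10}$.

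The following informal account of the exponents is not used in the proofs. Weight decay favors directions in which the data are long. Using the top $K$ directions instead of only the longest costs a fraction $(K/d)^{2/3}$ of the margin. Against this, $d$ classes placed in $K$ dimensions have overlaps of size $K^{-1/2}$.

At moderate logits, cross-entropy feels only the variance of these overlaps, at a relative cost $\beta/K$. Balancing the two costs gives $K\asymp\beta^{3/5}d^{2/5}$. At very large logits it feels the largest overlap, at a relative cost of about $K^{-1/2}$, and the balance gives $K\approx d^{4/7}$. In both cases the attacker has to change $K$ features of size $O(1)$, so the radius is about $\sqrt K$.

## 6 Conclusion

On the Gaussian example of [2], training with cross-entropy and weight decay produces feature compression and a polynomial robustness gap without any interpolation assumption. Among almost all classes, the exponent of the gap lies between $3/14$ and $3/10$, according to the weight decay. The exponent $1/2$ of exact interpolation is not attained.

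The results are asymptotic and concern linear activations. The lower bounds on the radius leave out $o(N)$ classes, and we do not exclude cheaper attacks aimed at those classes. Removing this exception and finding the sharp constant as $\lambda\to0$ remain open.
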